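# Learning of complementable timed languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing algorithms for learning timed automata from queries are confined to languages that have a deterministic representation. We show that this restriction is not needed for efficient learning. Call a timed language *complementable* if both it and its complement are accepted by nondeterministic timed automata. We present an algorithm, $TL^*_c$, which learns every such language from random examples and membership queries, under any distribution. For each fixed number of clocks, its running time is polynomial in the number of locations of the two automata, the largest constant, the alphabet size, the word length and the inverse of the error. If equivalence queries are answered by uniformly random counterexamples, the language is learned exactly on all timed words up to a given length, again in polynomial time. These results appear to be new even without clocks, where known methods give a quasi-polynomial bound. The main step replaces the comparison of rows in an observation table by a semidefinite program, which predicts an entry from other entries in its row and column.

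## 1. Introduction

Testing or verifying a real-time component requires a model of it. When the component is a black box, such a model has to be obtained from experiments. For untimed systems the standard tool is Angluin's algorithm $L^*$ [5], whose cost is polynomial in the size of the smallest deterministic automaton for the system.

Grinchtein, Jonsson and Leucker [17] carried $L^*$ over to timed systems. They identified two obstacles: the clocks of a timed automaton are hidden from the learner, and a timed automaton need not have a deterministic equivalent. They avoided both by working with event-recording automata. Later work has dealt with hidden clocks, but has kept the requirement of determinizability. There is a good reason for caution here. Under standard cryptographic assumptions, nondeterministic automata cannot be learned in polynomial time, even without clocks and with membership queries [7].

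In this paper, we show that one consequence of determinism is enough for efficient learning, namely that the *complement* of the language also has a small automaton. The two automata may be nondeterministic, ambiguous and unrelated to each other, and they may reset their clocks in any way. Every subclass of timed automata that is closed under complement falls within this setting. This includes event-recording automata, deterministic timed automata, and event-clock automata [3] after translation to timed automata.

We present two algorithms, $L^*_c$ and $TL^*_c$, which work in the probably approximately correct model [26] with membership queries.

$L^*_c$ learns an untimed language in time polynomial in the sizes of the smallest nondeterministic finite automata for the language and for its complement (Theorem 1).

$TL^*_c$ learns a timed language when the language and its complement are accepted by timed automata with $n$ locations, $k$ clocks and constants at most $K$. On words of length at most $m$, its running time is polynomial in $n$, $K$ and $m$ for every fixed $k$ (Theorem 2). For nondeterministic event-recording automata, the time is polynomial in $n$, $m$ and the usual bound on the number of regions, whatever the number of clocks (Theorem 3). If the teacher supplies random counterexamples, the error can be made exponentially small (Theorem 4), and with uniformly random counterexamples it can be made zero (Theorem 5).

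Under cryptographic assumptions, we can drop neither the membership queries [21] nor the automaton for the complement [7], already for $k=0$.

Our guarantee is weaker than that of $L^*$ in two respects. The output is a polynomial-time classifier for words of length at most $m$, not a small timed automaton. Also, examples and counterexamples are drawn from a fixed distribution, not chosen by an adversary.

*Related work.* The algorithm $TL^*_s$ of [17] is polynomial in the size of a deterministic, region-based automaton, which can be exponential in our parameter $n$. Majumdar, Mukherjee and Raskin [24] learn deterministic event-recording automata with a minimal number of locations. Hidden resets are treated in [4,13,20], and deterministic timed automata with several clocks by Waga [27] and by Teng, Zhang and An [25]. Kinoshita and Waga [22] learn alternating real-time automata, whose languages are also determinizable. We know of no earlier polynomial-time algorithm for complementable timed languages.

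For untimed languages, the algorithm of Bollig et al. [10] outputs a nondeterministic automaton, but its cost is bounded in terms of the deterministic one. The closest result in spirit is Bshouty's [11]: a Boolean function can be learned exactly in time polynomial in its DNF and CNF sizes. A DNF is a special case of a nondeterministic automaton, so Theorem 1 generalizes the approximate forms of both Bshouty's and Angluin's theorems.

The best bound that we can derive from earlier work is $n^{O(\log n)}$, for exact learning. It follows by bounding the rank of the Hankel matrix through the protocol of Aho, Ullman and Yannakakis [1], and then learning a multiplicity automaton [8]. Example 8 shows that this route cannot give a polynomial bound.

We use several known ideas. The near-uniqueness of a partition of a graph into a sparse and a dense part was exploited by Feder et al. [14]. Our semidefinite program uses the theta body [18,23]. The leave-one-out argument follows Haussler, Littlestone and Warmuth [19], and the use of boosting for compression follows Freund [15]. The boosting scheme in Section 7 is adapted from Głuch and Urbanke [16], with the capped weights of [12]. From [17] we take the idea of an *Assistant* that answers a symbolic query by a single timed query. What is new is the method for predicting table entries, and its use as the transition function of an automaton.

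*Structure of the paper.* Section 2 fixes the learning model, and Section 3 defines complementable languages. Section 4 shows how to predict the entries of a table. Sections 5 and 6 present $L^*_c$ and $TL^*_c$. Section 7 treats random counterexamples, and Section 8 concludes.

## 2. Preliminaries

Let $\Sigma$ be a finite alphabet. A *timed word* is a sequence $w=(a_1,t_1)\dots(a_j,t_j)$ with $a_i\in\Sigma$ and real time-stamps $0=t_0\le t_1\le\dots\le t_j$. Its *delays* are the numbers $t_i-t_{i-1}$. The empty word is $\lambda$. We identify a language with its characteristic function, and write NFA for nondeterministic finite automaton. Logarithms are to base 2.

A *Learner* is given a length bound $m\ge1$ and numbers $\varepsilon,\delta\in(0,1)$. It can draw independent *examples* from an unknown distribution $D$ on words of length at most $m$. It can also ask *membership queries* about words of its choice. It *learns* the target $f$ if, with probability at least $1-\delta$, it outputs a classifier $H$ whose *error* $D(H\ne f)$ is at most $\varepsilon$.

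Our time bounds cover both the construction of $H$ and its evaluation on a word. Time-stamps given to an algorithm are rational, and we leave the polynomial dependence on their bit length implicit. The Learner can draw uniformly random integers from a given range.

We use two standard results.

**Proposition 1** (Occam's razor [9]). *Let $\mathcal H$ be a set of at most $2^b$ classifiers, fixed in advance. Draw at least $(b+\log(1/\delta))/\varepsilon$ examples. With probability at least $1-\delta$, every member of $\mathcal H$ that agrees with the target on all the examples has error at most $\varepsilon$.*

**Proposition 2** (Ellipsoid method [18, Chapter 3]). *Let $P\subseteq[-1,1]^d$ be closed and convex. Suppose that a polynomial-time procedure, given a rational point, either confirms that it lies in $P$ or returns a hyperplane separating it from $P$. Given a rational $\rho>0$, a deterministic algorithm runs in time polynomial in $d$ and the bit length of $\rho$, and returns a point of $P$ whenever $P$ contains a cube of side $\rho$.*

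Positive semidefiniteness has such a separation procedure. For a rational symmetric matrix $Y$, Gaussian elimination either confirms the property or finds a rational $x$ with $x^\top Yx<0$ [18, Section 9.3].

## 3. Complementable timed languages

**Definition 3.** A *timed automaton* [2] has a finite set of locations, some initial and some accepting, a finite set of clocks, and a finite set of transitions. Each transition carries a letter, a guard and a set of clocks to reset. A guard is a conjunction of constraints $x\sim c$, where $x$ is a clock, $c\in\mathbb N$ and ${\sim}\in\{<,\le,\ge,>\}$. The automaton is *$K$-bounded* if always $c\le K$.

A run takes one transition for each letter of a timed word. The value of a clock is the time since its last reset, or since time $0$ if there was none. Guards are tested before resets are applied. A word is accepted if some run leads from an initial to an accepting location. □

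**Definition 4.** A timed language is *$(n,k,K)$-complementable* if it and its complement are each accepted by a $K$-bounded timed automaton with at most $n$ locations and $k$ clocks. □

**Example 5.** Consider the words in which some event occurs exactly one time unit before the last event. An automaton with one clock accepts them by guessing that event.

A nonempty word is in the complement in two cases. Either its first event is less than one unit before the last, or there are two consecutive events of which one is more, and the other less, than one unit before the last. Two clocks suffice to check this.

No deterministic timed automaton accepts the language. Suppose one with $k$ clocks has read $k+1$ events at distinct times in $(0,1)$. For one of these times $t$, no clock was last reset at $t$. The automaton then cannot distinguish a next event at $t+1$ from a slightly later one. □

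The learning algorithm uses the two automata only through the following property of their observation tables.

**Definition 6.** A *table* is a map $M:U\times V\to\{0,1\}$, with finite sets $U$ of rows and $V$ of columns. An *entry* is a pair $(u,v)\in U\times V$. A *$b$-rectangle* is a set $U'\times V'$ on which $M$ has the constant value $b$. The table has *width at most $N$* if, for both $b=0$ and $b=1$, the entries with value $b$ form a union of at most $N$ $b$-rectangles.

For a finite alphabet $\Gamma$, a function $f:\Gamma^m\to\{0,1\}$ has width at most $N$ if, for every $i$, the table $(u,v)\mapsto f(uv)$ on $\Gamma^i\times\Gamma^{m-i}$ does. □

Deleting or repeating rows and columns does not increase the width.

**Lemma 7.** *Suppose that two NFAs with at most $N$ states accept, among the words of length $m$, exactly $f^{-1}(1)$ and $f^{-1}(0)$, respectively. Then $f$ has width at most $N$.*

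**Proof.** Fix $i$, and let $q$ be a state of the NFA for $f^{-1}(b)$. Take the prefixes of length $i$ that can reach $q$, and the suffixes of length $m-i$ that are accepted from $q$. They form a $b$-rectangle. Every entry with value $b$ has an accepting run, and so lies in one of these rectangles. □

A table of small width can have exponentially many distinct rows. It can also have superpolynomial rank.

**Example 8.** Let a word list two $r\times r$ bit matrices, first $x$ and then $y$. Let $f(xy)=1$ if for every $i$ there is a $j$ with $x_{ij}=y_{ij}=1$. An NFA for $f$ guesses a $j$ for every $i$. An NFA for the complement guesses $i$ and stores row $i$ of $x$. Both have at most $n=2^{O(r\log r)}$ states.

The middle table is the $r$th Kronecker power of the intersection matrix of the subsets of an $r$-element set. That matrix is the all-ones matrix minus the disjointness matrix, which is invertible over every field. So the table has rank at least $(2^r-1)^r$. Every deterministic, unambiguous or multiplicity automaton for $f$ therefore has size superpolynomial in $n$.

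If we take the exclusive or of $f$ with the parity of $n$ further bits, both NFAs still have $O(n)$ states, and the DNF size becomes exponential as well. □

## 4. Predicting the entries of a table

In this section we show that a table of small width can be recovered efficiently from a few of its rows and columns. We do not find the rectangles that cover it.

The idea is as follows. Take entries $(u_1,v_1),\dots,(u_T,v_T)$, and look only at the crossed values $M(u_i,v_j)$ for $i\ne j$. If two entries lie in a common $b$-rectangle, both their crossed values equal $b$. This turns out to determine the values of all but $O(N^2)$ of the $T$ entries, however large $T$ is.

### 4.1. Splitting a graph

**Definition 9.** Let $G$ be a graph on $\{1,\dots,T\}$. A vector $y\in\{0,1\}^T$ is an *$N$-splitting* of $G$ if $\{i:y_i=1\}$ is a union of $N$ cliques and $\{i:y_i=0\}$ is a union of $N$ independent sets. Empty sets are allowed. □

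**Lemma 10.** *There is a deterministic procedure $\mathit{split}(G,N)$, polynomial in $T$ and $N$, which returns a vector $z\in\{0,1\}^T$ that differs from every $N$-splitting of $G$ in at most $8N^2$ positions.*

**Proof.** Let $\mathcal K(G)$ be the set of symmetric positive semidefinite matrices $Y$, indexed by $0,\dots,T$, such that

- $Y_{00}=1$,
- $Y_{0i}=Y_{ii}$ for every vertex $i$, and
- $Y_{ij}=0$ for distinct nonadjacent vertices $i,j$.

All entries of such a matrix lie in $[-1,1]$. Write $\mathbf e_0,\dots,\mathbf e_T$ for the unit vectors, and $\chi_I=\sum_{i\in I}\mathbf e_i$. If $I$ is an independent set, then

$$0\le(\mathbf e_0-\chi_I)^\top Y(\mathbf e_0-\chi_I)=1-\sum_{i\in I}Y_{ii}.\tag{1}$$

Let $\overline G$ be the complement graph, and put

$$P=\Big\{(Y,Y')\in\mathcal K(G)\times\mathcal K(\overline G)\ :\ Y_{ii}+Y'_{ii}\ge\tfrac1{2N}\text{ for }1\le i\le T\Big\}.$$

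As coordinates we use the $2T$ numbers $Y_{ii}$ and $Y'_{ii}$, the numbers $Y_{ij}$ for the edges of $G$, and the numbers $Y'_{ij}$ for the edges of $\overline G$. In these coordinates $P$ is closed and convex, and has a polynomial-time separation procedure.

The procedure applies Proposition 2 with $\rho=1/(48T^2)$. If a point $(Y,Y')$ is found, it sets $z_i=1$ exactly when $Y_{ii}\ge Y'_{ii}$. Otherwise it returns the zero vector.

Let $y$ be an $N$-splitting. We first show that a point is found. We may take the cliques $C_1,\dots,C_N$ of $y$ to be disjoint. The matrix

$$X=\frac1N\sum_{h=1}^N(\mathbf e_0+\chi_{C_h})(\mathbf e_0+\chi_{C_h})^\top$$

lies in $\mathcal K(G)$ and has $X_{ii}=y_i/N$. In the same way, the independent sets give $X'\in\mathcal K(\overline G)$ with $X'_{ii}=(1-y_i)/N$. The matrix

$$E=\frac12\mathbf e_0\mathbf e_0^\top+\frac1{2T}\sum_{i=1}^T(\mathbf e_0+\mathbf e_i)(\mathbf e_0+\mathbf e_i)^\top$$

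lies in both $\mathcal K(G)$ and $\mathcal K(\overline G)$. For every vector $x$,

$$\|x\|^2\le(2T+1)x_0^2+2\sum_{i=1}^T(x_0+x_i)^2\le 6T\,x^\top Ex.$$

Hence both matrices of the pair $(\frac34X+\frac14E,\ \frac34X'+\frac14E)$ have least eigenvalue at least $1/(24T)$. Their $i$th diagonal entries add up to $\frac3{4N}+\frac1{4T}$.

Changing every coordinate by at most $\rho$ moves the eigenvalues by at most $(T+1)\rho\le1/(24T)$. It moves each of these sums by at most $2\rho\le1/(4T)$. So $P$ contains a cube of side $\rho$, and a point is found.

We now count the errors. If $y_i=0$ and $z_i=1$, then $Y_{ii}\ge1/(4N)$. By (1), each of the $N$ independent sets of $y$ contains at most $4N$ such vertices. If $y_i=1$ and $z_i=0$, then $Y'_{ii}\ge1/(4N)$. By (1) for $\overline G$, each of the $N$ cliques contains at most $4N$ such vertices. The total is at most $8N^2$. □

### 4.2. Predictors

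From now on, let $T=64N^2$. The *crossing graph* of a sequence of entries $(u_1,v_1),\dots,(u_T,v_T)$ of $M$ has vertices $1,\dots,T$. Distinct vertices $i,j$ are adjacent if $M(u_i,v_j)=M(u_j,v_i)=1$.

**Definition 11.** A *predictor* $\pi$ for $M$ consists of an index $j\in\{1,\dots,T\}$ and *stored entries* $(u_h,v_h)$ for all $h\ne j$. To compute its *prediction* $\pi(u,v)$, put $(u_j,v_j)=(u,v)$, form the crossing graph $G$, and return bit $j$ of $\mathit{split}(G,N)$. □

Thus $\pi(u,v)$ can be computed from

- the index $j$ and the crossing graph of the stored entries,
- the values $M(u_h,v)$ in the stored rows, and
- the values $M(u,v_h)$ in the stored columns.

Only the last item depends on $u$.

**Lemma 12.** *Let $M$ have width at most $N$, and let $\mu$ be any distribution on its entries. Choose $j$ uniformly, and choose the stored entries independently from $\mu$. With probability at least $1/2$, the resulting predictor has error at most $1/4$ under $\mu$.*

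**Proof.** Draw $T$ entries $(u_i,v_i)$ independently from $\mu$. Let $G$ be their crossing graph, and let $y_i=M(u_i,v_i)$. The indices whose entries lie in a given $1$-rectangle form a clique. Those whose entries lie in a given $0$-rectangle form an independent set. This also holds when rows or columns are repeated. So $y$ is an $N$-splitting of $G$.

By Lemma 10, $\mathit{split}(G,N)$ is wrong in at most $T/8$ positions. For an independent uniform $j$, it is therefore wrong at $j$ with probability at most $1/8$.

Given $j$ and the other entries, the entry $(u_j,v_j)$ has distribution $\mu$. So the expected error of the predictor is at most $1/8$. The claim follows from Markov's inequality. □

### 4.3. Compressing a table

Since Lemma 12 holds for every distribution, we can combine predictors until no error is left. Algorithm 1 does this. It has two positive integer parameters, $\ell$ and $q$.

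**Algorithm 1** Compression of a table

```
Function compress(M)
  give every entry of M the weight 1
  repeat 6ℓ times
      let μ be the distribution proportional to the weights
      draw predictors as in Lemma 12 until one has error ≤ 1/4 under μ
          (abort after q unsuccessful draws)
      keep this predictor
      double the weight of every entry on which it is wrong
  return the 6ℓ predictors kept
```

The whole table is given, so the error of a predictor can be computed exactly. The running time is polynomial in the size of the table, $N$, $\ell$ and $q$.

**Lemma 13.** *Let $M$ have at most $2^\ell$ entries. If $\mathit{compress}(M)$ does not abort, then on every entry a strict majority of the returned predictors is correct. If $M$ has width at most $N$, it aborts with probability at most $6\ell\,2^{-q}$.*

**Proof.** Each round multiplies the total weight by at most $5/4$. Since $(5/4)^6<4$, the final total is less than $2^\ell4^\ell=8^\ell$. An entry with at least $3\ell$ wrong predictions would alone have weight at least $8^\ell$. This proves the first claim. The second follows from Lemma 12 and a union bound over the rounds. □

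## 5. Learning of untimed languages

In $L^*$, a state is a row of the observation table, and every state is listed explicitly. We cannot afford this, since there may be exponentially many rows. We still represent a state by its values on a short list of suffixes, but we *compute* the next state by prediction.

The difficulty is to keep the lists short. To know the values of $ua$ on a list $V$, for every letter $a$, we need the values of $u$ on $\Gamma V$. Going backwards through the word, the list would grow by a factor $|\Gamma|$ at each step. Lemma 13 cuts it back to a fixed length each time.

### 5.1. Algorithm $L^*_c$

Let $f:\Gamma^m\to\{0,1\}$ be the target, and let $N$ bound its width. For a positive integer $\ell$, define

$$b=54\,m|\Gamma|\ell^2T^2,\qquad s=\left\lceil\frac{b+\lceil\log(2/\delta)\rceil}{\varepsilon}\right\rceil,\qquad q=\lceil\log(12\ell m/\delta)\rceil.$$

Choose the least $\ell$ such that

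$$2^\ell\ge 6\ell T|\Gamma|s.\tag{2}$$

The right-hand side grows polynomially in $\ell$, so $\ell=O(\log(2m|\Gamma|N/(\varepsilon\delta)))$.

**Algorithm 2** The Learner of $L^*_c$

```
Function Learner()
  draw a sample S of s examples
  V_m := the list consisting of λ
  for i = m-1 down to 0
      U_i := the prefixes of length i of the words in S
      for every u in U_i, a in Γ and v in V_{i+1}
          M_i(u, av) := membership_query(uav)
      Π_i := compress(M_i)
      V_i := the list of the columns of all entries stored in Π_i
  return the hypothesis H described below
```

We keep repetitions in the lists. For $i<m$, the list $V_i$ thus has exactly $6\ell(T-1)$ positions, one for each stored entry of each predictor. The columns of $M_i$ are indexed by a letter and a position in $V_{i+1}$. By (2), $M_i$ has at most $2^\ell$ entries.

The hypothesis $H$ reads a word from left to right. Its state after $i$ letters is a bit vector indexed by the positions of $V_i$.

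- The initial state is $(M_0(\lambda,v))_{v\in V_0}$.
- Suppose that the state after $i$ letters is $\sigma$ and that the next letter is $a$. For each $v$ in $V_{i+1}$, evaluate every predictor in $\Pi_i$ on the column $av$, using the bits of $\sigma$ in place of the values $M_i(u,v_h)$. Bit $v$ of the next state is the majority of these predictions, with ties resolved to $0$.
- After $m$ letters the state is a single bit, which is the output.

**Lemma 14.** *If no call to compress aborts, then $H$ agrees with $f$ on $S$.*

**Proof.** Let $w\in S$, and let $u$ be its prefix of length $i$. We show by induction on $i$ that the state after $u$ is $(f(uv))_{v\in V_i}$. For $i=0$ this is the definition.

Suppose that it holds for $i<m$, and let $a$ be the next letter of $w$. Then $u\in U_i$, and the state gives the predictors the true values of row $u$ in their stored columns. So they compute their predictions for the entry $(u,av)$ of $M_i$. By Lemma 13, the majority is $f(uav)$.

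For $i=m$, the state is $f(w)$. □

**Lemma 15.** *The hypothesis belongs to a set of at most $2^b$ classifiers that depends only on $m$, $\Gamma$, $N$ and $\ell$.*

**Proof.** To run one predictor in $\Pi_i$, we need:

- its index, which takes at most $T$ bits;
- the crossing graph of its stored entries, which takes at most $T^2$ bits;
- its stored rows of $M_i$, which take at most $T\cdot|\Gamma|\cdot6\ell T$ bits.

Together this is at most $8|\Gamma|\ell T^2$ bits. The words that label the rows and columns are not needed, since the positions of $V_i$ that belong to each predictor are fixed in advance.

There are $6\ell m$ predictors, and the initial state takes at most $6\ell T$ bits. So $H$ is determined by at most $48m|\Gamma|\ell^2T^2+6\ell T\le b$ bits, in a fixed format. □

### 5.2. Correctness and complexity

**Theorem 1.** *Under every distribution, $L^*_c$ learns every function $f:\Gamma^m\to\{0,1\}$ of width at most $N$, in time polynomial in $N$, $m$, $|\Gamma|$, $1/\varepsilon$ and $\log(1/\delta)$. In particular, a language is learnable within this bound if it and its complement are accepted by NFAs with at most $N$ states.*

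**Proof.** Each $M_i$ has width at most $N$. By Lemma 13, some call to *compress* aborts with probability at most $6\ell m2^{-q}\le\delta/2$.

By Proposition 1, with probability at least $1-\delta/2$, every classifier in the set of Lemma 15 that agrees with $f$ on $S$ has error at most $\varepsilon$. By Lemma 14, $H$ is such a classifier whenever no call aborts.

All parameters and tables have polynomial size, and *split* runs in polynomial time. Evaluating $H$ takes at most $m\cdot6\ell T\cdot6\ell$ calls to *split*.

For the last claim, pad shorter words to length $m$ with a new letter. Add a loop on this letter to every state of both NFAs, and apply Lemma 7. □

Up to factors polynomial in $\ell$, the algorithm uses $O(m|\Gamma|N^4/\varepsilon)$ examples and $O(m^2|\Gamma|^2N^6/\varepsilon)$ membership queries.

## 6. Learning of complementable timed languages

To apply Theorem 1, we encode timed words over a finite alphabet. The encoding must not refer to clocks, since the Learner does not know them and different runs reset them differently. We also want every code word to describe some timed word. Otherwise the two NFAs would have to check consistency, which could make them large.

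### 6.1. Index words

Fix a timed word with time-stamps $t_0=0,t_1,\dots,t_j$. Put

$$Z_i=\{t_h+z:0\le h\le i,\ z\in\mathbb Z\},$$

and let $p_i$ be the number of distinct fractional parts among $t_0,\dots,t_i$. Every half-open interval of length one contains $p_i$ points of $Z_i$. For $t\in Z_i$ and $t'\ge t$, define

$$\mathit{ind}_i(t,t')=2\,|Z_i\cap(t,t']|+\begin{cases}0&\text{if }t'\in Z_i,\\1&\text{otherwise.}\end{cases}$$

As $t'$ increases from $t$, this function runs through $0,1,2,\dots$. It takes each even value at a single point, and each odd value on an open interval. At $t'=t+c$, with $c\in\mathbb N$, its value is $2cp_i$. Hence

$$t'-t\sim c\quad\text{iff}\quad \mathit{ind}_i(t,t')\sim2cp_i.\tag{3}$$

**Definition 16.** The *index word* of $w=(a_1,t_1)\dots(a_j,t_j)$ is $\mathit{idx}(w)=(a_1,d_1)\dots(a_j,d_j)$, where $d_i=\mathit{ind}_{i-1}(t_{i-1},t_i)$. □

Index words are a letter-by-letter notation for essentially the same classes of timed words as Waga's simple elementary languages [27].

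**Lemma 17.** *Every word over $\Sigma\times\mathbb N$ of length at most $m$ is the index word of a timed word whose time-stamps are multiples of $1/(m+1)$. Such a timed word can be computed in polynomial time.*

**Proof.** Choose the time-stamps in turn. An even index prescribes a point. An odd index prescribes an open interval, and we take its midpoint.

At the end there are at most $m+1$ distinct fractional parts, and the least is $0$. Replace them, in increasing order, by $0,\frac1{m+1},\frac2{m+1},\dots$. This preserves the order of all the numbers $t_h+z$, and hence all indices. □

**Lemma 18.** *Let $A$ be a $K$-bounded timed automaton with $n$ locations and $k$ clocks. Over any finite subset of $\Sigma\times\mathbb N$, there is an NFA with at most*

$$N=n(m+1)\big(K(m+1)+2\big)^k\tag{4}$$

*states which, for timed words $w$ of length at most $m$ with $\mathit{idx}(w)$ over this alphabet, accepts $\mathit{idx}(w)$ iff $A$ accepts $w$.*

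**Proof.** A state consists of a location, a number $p\in\{1,\dots,m+1\}$, and a value $h_x\in\{0,\dots,Kp\}\cup\{\infty\}$ for each clock $x$. This gives the bound (4).

Consider a run of $A$ after $i$ letters, in which $x$ was last reset at time $r_x$. The corresponding state has the same location and has $p=p_i$. It has $h_x=|Z_i\cap(r_x,t_i]|$ if this number is at most $Kp$, and $h_x=\infty$ otherwise. By (3), $h_x=\infty$ exactly when the value of $x$ exceeds $K$. Initial states have an initial location, $p=1$ and all $h_x=0$. Accepting states are those with an accepting location.

It remains to see that the state and the next letter $(a,d)$ determine both the truth of each guard and the next state. Write $d=2e+\beta$ with $\beta\in\{0,1\}$.

If $h_x$ is finite, then $\mathit{ind}_i(r_x,t_{i+1})=2h_x+d$. By (3), the constraint $x\sim c$ holds iff $2h_x+d\sim2cp$. This equivalence also holds for $h_x=\infty$, because $c\le K$.

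The new number of fractional parts is $p'=p+\beta$. A clock that is reset gets $h'_x=0$. Any other clock with $h_x=\infty$ keeps this value.

For the remaining clocks, the interval $(r_x,t_{i+1}]$ contains $h_x+e$ points of $Z_i$. If $\beta=1$, it also contains $\lfloor t_{i+1}-r_x\rfloor+1$ points with the new fractional part, and (3) gives $\lfloor t_{i+1}-r_x\rfloor=\lfloor(h_x+e)/p\rfloor$. So

$$h'_x=h_x+e+\beta\left(\left\lfloor\frac{h_x+e}{p}\right\rfloor+1\right),$$

which is replaced by $\infty$ if it exceeds $Kp'$.

Let the NFA follow the transitions of $A$ with these tests and updates, omitting those with $p'>m+1$. By induction on $i$, the states it reaches after $i$ letters of $\mathit{idx}(w)$ are exactly those that correspond to runs of $A$ on the first $i$ letters of $w$. □

**Example 19.** The word $(a,0.3)(b,1.2)(a,1.3)$ has the index word $(a,1)(b,3)(a,2)$. Suppose that $x$ is reset at the first event. After the second event, $p=3$ and $h_x=2$. At the third event, $2h_x+d=6=2p$, so the NFA finds that $x=1$. □

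### 6.2. Algorithm $TL^*_c$

Let $L$ be $(n,k,K)$-complementable. For a timed word $w$, obtain $\bar w$ by shortening every delay greater than $K+1$ to $K+1$. A clock value that spans a shortened delay exceeds $K$ in both words, and all other clock values are unchanged. Hence $L(w)=L(\bar w)$.

If $|w|\le m$, then by (3) all indices of $\bar w$ are at most $2m(K+1)$. Put

$$\Gamma=\big(\Sigma\times\{0,\dots,2m(K+1)\}\big)\cup\{\bot\},\qquad \mathit{code}(w)=\mathit{idx}(\bar w)\,\bot^{m-|w|}.$$

The algorithm $TL^*_c$ runs $L^*_c$ over $\Gamma$, with $N$ as in (4), through the Assistant in Algorithm 3. If $L^*_c$ returns $H$, the output is $H\circ\mathit{code}$.

**Algorithm 3** The Assistant of $TL^*_c$

```
Function example()
  draw a timed word w from D
  return code(w)

Function membership_query(x)
  delete all occurrences of ⊥ from x
  construct a timed word w with idx(w) = x, by Lemma 17
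  return the answer to the timed membership query for w
```

**Theorem 2.** *Under every distribution on timed words of length at most $m$, $TL^*_c$ learns every $(n,k,K)$-complementable language, in time polynomial in*

$$n,\quad|\Sigma|,\quad K,\quad m,\quad\big(K(m+1)+2\big)^k,\quad1/\varepsilon,\quad\log(1/\delta).$$

*In particular, the time is polynomial for every fixed number of clocks.*

**Proof.** By Lemma 18, membership in $L$ depends only on the index word. So the Assistant answers according to a function $f:\Gamma^m\to\{0,1\}$ that satisfies $f(\mathit{code}(w))=L(w)$ whenever $|w|\le m$.

Apply Lemma 18 to the automata for $L$ and for its complement, and add a $\bot$-loop to every state. By Lemma 17, every word in $\Gamma^m$ describes a timed word. So among the words of length $m$, the two NFAs accept exactly $f^{-1}(1)$ and $f^{-1}(0)$. By Lemma 7, $f$ has width at most $N$.

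Theorem 1 now applies to the image of $D$ under $\mathit{code}$. The error of $H$ under this distribution equals the error of $H\circ\mathit{code}$ under $D$. □

The Learner need not know $n$, $k$ or $K$. In stage $j=1,2,\dots$, it can run $TL^*_c$ with $2^j$ in place of both $N$ and $K$, and with $\delta2^{-j}$ in place of $\delta$. It stops as soon as a stage returns a hypothesis that agrees with $L$ on that stage's timed examples, which it checks by membership queries.

Lemma 15 and Proposition 1 hold whether or not the guess is right. So the probability of ever accepting a hypothesis with error above $\varepsilon$ is at most $\delta/2$. The bound (4) depends only on the true parameters, and not on the size of the alphabet. Hence the first stage with $2^j\ge\max(N,K)$ stops with probability at least $1-\delta/2$.

### 6.3. Event-recording automata

An *event-recording automaton* [3] has one clock for each letter, and every transition resets exactly the clock of its letter. It may be nondeterministic. For these automata the factor $m^k$ can be avoided. Let $R=|\Sigma|!\,2^{|\Sigma|}(2K+2)^{|\Sigma|}$, which bounds the number of regions [2].

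**Theorem 3.** *Suppose that $L$ and its complement are accepted by $K$-bounded event-recording automata with at most $n$ locations. Then $L$ can be learned in time polynomial in $n$, $R$, $m$, $1/\varepsilon$ and $\log(1/\delta)$.*

**Proof.** We use the standard properties of regions [2]. The region of a valuation determines the $K$-bounded guards that it satisfies, its region after a reset, and the sequence of regions that it visits as time passes. This sequence has at most $2|\Sigma|(K+1)+1$ members, because the region changes only when a clock reaches or leaves an integer that is at most $K$.

In an event-recording automaton, the valuation depends on the timed word alone. Encode each event by its letter and by the position, in this sequence, of the region in which it occurs. Read a position beyond the end of the sequence as the last one, and pad with $\bot$ as before.

Every code word is then realized by a timed word. It can be found in polynomial time by choosing each time-stamp as the prescribed point, as the midpoint of the prescribed bounded interval, or $K+1$ units after the previous event.

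Each of the two automata becomes an NFA on code words, whose states are pairs of a location and a region. Lemma 7 and Theorem 1 apply with $N=nR$. □

Theorem 3 keeps the dependence on regions of $TL^*_s$ [17], but does not pay for determinization. For example, the language "the $n$th letter from the end is $a$" and its complement have automata with $O(n)$ locations. A deterministic event-recording automaton for it needs $2^n$ locations, as one sees by placing all events at time $0$.

## 7. Learning from random counterexamples

We now replace random examples by equivalence queries with random counterexamples, as in [6,16]. The Teacher has a fixed distribution $D$. Given a classifier $H$, it answers *yes* if $D(H\ne f)=0$. Otherwise it returns a fresh sample from $D$ conditioned on $H\ne f$.

**Theorem 4.** *With this Teacher and membership queries, Theorems 1–3 hold with $\log(1/\varepsilon)$ in place of $1/\varepsilon$.*

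**Proof.** In Theorems 2 and 3, the target and all hypotheses depend only on the code of a timed word. So it suffices to treat Theorem 1. In this proof, classifiers take the values $\pm1$.

Choose the least positive integer $B$ with $(B+3)2^{-B}\le\varepsilon$. The Learner maintains a *vote* $g:\Gamma^m\to\{-B,\dots,B\}$, initially zero. Let $H$ be the sign of $g$, with the value $+1$ where $g=0$. For $0\le v\le B$, obtain $H_v$ from $H$ by reversing its value wherever $|g|=v$.

In each round, the Learner submits $H,H_0,\dots,H_B$. If one of them is accepted, it stops. Otherwise, by repeating these queries, it can sample from the uniform mixture of the $B+2$ distributions of counterexamples. It runs $L^*_c$ on this mixture with error bound $1/(18(B+2))$. The resulting classifier $h$ has error at most $1/18$ under each of the $B+2$ distributions. The Learner then replaces $g$ by $g+h$, truncated to $[-B,B]$.

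After $(2B+4)B$ rounds it outputs $H$. We divide $\delta$ equally among the rounds, and assume from now on that all calls to $L^*_c$ succeed. The vote is stored as the list of classifiers found so far, so the time is as claimed.

For integers $j$, put

$$\omega(j)=\min(1,2^{-j}),\qquad \varphi(j)=\begin{cases}2^{1-j}&\text{if }j\ge0,\\2-j&\text{if }j<0.\end{cases}$$

Then $\varphi(j)-\varphi(j+1)=\omega(j)$ and $\varphi(j-1)-\varphi(j)\le2\omega(j)$. Also, $\varphi(j)\le(B+2)\omega(j)$ for $|j|\le B$.

Let $\Phi$ and $\Omega$ be the expectations under $D$ of $\varphi(fg)$ and $\omega(fg)$. Let $\Omega^-$ be the contribution to $\Omega$ of the words on which $h$ is wrong.

Put $e=D(H\ne f)$, and let $e_v$ be the probability of the set $C_v=\{H=f,\ |g|=v\}$. Then $\Omega=e+\sum_v2^{-v}e_v$. The set on which $H_v$ is wrong contains $C_v$, and has probability at most $e+e_v$. Therefore

$$\Omega^-\le\frac1{18}\Big(e+\sum_{v=0}^B2^{-v}(e+e_v)\Big)\le\frac\Omega6.$$

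Where $h$ is right, the update lowers $\varphi(fg)$ by at least $\omega(fg)-2^{-B}$. The last term accounts for the truncation at $fg=B$. Where $h$ is wrong, the update raises $\varphi(fg)$ by at most $2\omega(fg)$. So the new value of $\Phi$ is at most

$$\Phi-\Omega+3\Omega^-+2^{-B}\ \le\ \Phi-\frac\Omega2+2^{-B}\ \le\ \Big(1-\frac1{2B+4}\Big)\Phi+2^{-B}.$$

Initially $\Phi=2$. After $(2B+4)B$ rounds,

$$\Phi\le2\exp(-B)+(2B+4)2^{-B}\le(2B+6)2^{-B}.$$

Wherever $H$ is wrong, $\varphi(fg)\ge2$. So the error of $H$ is at most $\Phi/2\le\varepsilon$. □

An exponentially small error is enough for exact learning. Let $\mathcal G$ be the finite set of timed words of length at most $m$ whose delays are multiples of $1/(m+1)$ and at most $K+1$.

**Theorem 5.** *Fix $k$, and let $L$ be $(n,k,K)$-complementable. Suppose that the Teacher chooses each counterexample uniformly among those in $\mathcal G$. In time polynomial in $n$, $|\Sigma|$, $K$, $m$ and $\log(1/\delta)$, the Learner finds, with probability at least $1-\delta$, a classifier that agrees with $L$ on every timed word of length at most $m$.*

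**Proof.** Apply Theorem 4 with $D$ uniform on $\mathcal G$ and $\varepsilon=1/(2|\mathcal G|)$. The time is polynomial because

$$|\mathcal G|\le\big(|\Sigma|((m+1)(K+1)+1)+1\big)^m.$$

A classifier with error at most $\varepsilon$ is correct on all of $\mathcal G$.

Let $w$ be any timed word of length at most $m$. By Lemma 17, some word $w'$ with time-stamps that are multiples of $1/(m+1)$ has the same index word as $\bar w$. By (3), its delays are at most $K+1$. So $w'\in\mathcal G$ and $\mathit{code}(w')=\mathit{code}(w)$. Both $L$ and the classifier depend only on the code, so they agree on $w$. □

For fixed $k$, a polynomial value of $m$ already determines $L$ within its class. The difference of two $(n,k,K)$-complementable languages is accepted by a product automaton with $n^2$ locations and $2k$ clocks. If it is nonempty, the region construction gives a word in it of length less than $n^2(2k)!\,4^k(2K+2)^{2k}$.

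## 8. Conclusion

We have shown that efficient learning of timed languages does not require determinizability. For a fixed number of clocks, it is enough that the language and its complement have small nondeterministic timed automata. The Learner never has to find these automata, their clocks or their resets. It uses only the rectangles that they induce in the observation table, and it needs only a semidefinite relaxation of those.

Three questions remain open. First, can polynomial time be achieved when counterexamples are chosen by an adversary? Lemma 12 relies on the predicted entry having the same distribution as the stored ones, and we do not know how to remove this assumption, even without clocks. Second, can one learn in polynomial time a single classifier that is correct on words of all lengths? Third, can the factor $m^k$ in Theorem 2 be avoided for general timed automata, as it is for event-recording automata in Theorem 3?
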